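\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The minimax regret of tuning the lasso\\ with fixed design and heterogeneous errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
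How close can a data-driven choice of the lasso's tuning parameter come to the in-sample prediction risk of the best fixed choice? We study this question in the model of Homrighausen and McDonald: the design is fixed, and the errors are independent and sub-Gaussian, with a common variance $\sigma^2$ but not necessarily a common law. Consider designs with $n$ rows, any number of columns, and leverage at most $h$, where $n^{-1/3}\le h\le 1/8$. For a large enough fixed sub-Gaussian constant, we show that the minimax regret is of order $\sigma^2h^{3/2}$. It is attained by cross-validation with about $1/h$ suitably balanced folds. Leave-one-out cross-validation does not attain it. For fixed $h$ and large $n$ its worst-case regret is of order $\sigma^2h$, like that of least squares; our example has exponentially many columns. We also show that on an orthogonal one-way layout with a large fixed number $n/p$ of replicates, every tuning rule has worst-case regret at least $c\sigma^2(p/n)^2$ for large $p$. In this model, therefore, no rule is uniformly risk consistent when $p$ is proportional to $n$. The lower bounds for general rules use errors that are not identically distributed.
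\end{abstract}

\section{Introduction}

The lasso \citep{Tib96} is a family of estimators, and its user must pick a member of the family with the same data to which that member will be fitted. This paper asks how much the choice has to cost. We work with the model
\begin{equation}
Y=\X\theta+\sigma W,
\label{eq:model}
\end{equation}
where $\X\in\R^{n\times p}$ is deterministic and the coordinates of $W$ are independent, and with the estimators
\begin{equation}
\widehat\theta(\lambda)\in\argmin_{\vartheta}\ \frac1{2n}\norm{Y-\X\vartheta}^2+\lambda\norm{\vartheta}_1,
\qquad 0\le\lambda\le\infty .
\label{eq:lasso}
\end{equation}
No rank condition is imposed. The fitted vector $\X\widehat\theta(\lambda)$ is unique regardless.

Homrighausen and McDonald \citep{HM14} showed that, for fixed $p$ and a regular design, leave-one-out cross-validation is asymptotically as good as the oracle choice of $\lambda$. Their errors are sub-Gaussian and need not share a distribution. They asked what happens for $K$-fold cross-validation, in high dimensions, and for nearly singular designs. They also gave a reason for optimism: the lasso is a form of adaptive ridge regression, and ridge regression can be tuned well.

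The theory for ridge regression is indeed strong \citep{Li86,Kne94,BY20}, and the theory for linear estimators extends to heteroscedastic errors \citep{And91}. Behind it is the fact that the risk of a linear estimator depends on the errors only through their variances. This is false for the lasso. With Gaussian errors, Stein's identity still provides an unbiased risk estimate \citep{ZHT07}, which leads to oracle inequalities over finite grids \citep{BZ21}. For cross-validated versions of the lasso there are consistency results and rates under sparsity or $\ell_1$ conditions \citep{HM17,CJ15,CLC21}. When the rows of $\X$ are random and Gaussian, cross-validation estimates the risk of the lasso and related estimators accurately even if $p$ is proportional to $n$ \citep{MM21,ZARM24,Bel25}.

Negative results are of a different kind. It is known that every point on the lasso path can be a poor estimator \citep{DHL17,Bel18,PM24}. Such results do not say whether the best point can be found. We are not aware of an earlier lower bound showing that it cannot be found consistently.

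We determine the worst-case cost of tuning in the error model of \citep{HM14}, in terms of the largest leverage $h$ of the design. For a balanced design of full rank, $h=p/n$. Least squares is within $\sigma^2h$ of the oracle, so this is the rate to beat. For $n^{-1/3}\le h\le1/8$ and a large enough sub-Gaussian constant, the best possible rate is $\sigma^2h^{3/2}$, and $K$-fold cross-validation with $K\approx1/h$ balanced folds achieves it. The upper bound needs no condition on sparsity, eigenvalues, or the number of columns. The lower bound applies to every tuning rule, and it does not vanish as $n\to\infty$ with $h$ fixed. A weaker version holds on an orthogonal design, so the optimism suggested by ridge regression fails even there. Finally, if $p$ is unrestricted, leave-one-out cross-validation has only the rate of least squares.

Section~\ref{sec:main} gives the assumptions and states the theorems. Section~\ref{sec:prelim} collects the tools, the main one being a pair of priors that the data cannot tell apart. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses their limits. The published results that we rely on are stated in the appendix.

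\section{Notation, assumptions, and main results}
\label{sec:main}

Write $\norm{\cdot}$ for the Euclidean norm. Let $V$ be the column space of $\X$, let $r$ be its dimension, and let $H$ be the orthogonal projection onto $V$. We make one assumption on the errors and one on the design.

\medskip
\noindent\textbf{Assumption A:} The $W_i$ are independent, $\E W_i=0$, $\E W_i^2=1$, and $\E e^{tW_i}\le e^{\tau^2t^2/2}$ for all $t\in\R$.

\medskip
\noindent\textbf{Assumption B:} $\max_i H_{ii}\le h$.

\medskip
Let $\mathcal X_n(h)$ be the set of matrices with $n$ rows, and any number of columns, that satisfy Assumption B. For these, $r\le nh$. The design conditions of \citep{HM14} imply Assumption B with $h=O(1/n)$. Unlike that paper, we place no bound on $\theta$.

The loss and the risk are
\[
L_n(\lambda)=\frac1n\big\|\X(\widehat\theta(\lambda)-\theta)\big\|^2,
\qquad R_n(\lambda)=\E L_n(\lambda).
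\]
A \emph{tuning rule} $\lh$ is any measurable, possibly randomized, function of $Y$ with values in $[0,\infty]$. It may depend on $\X$, $\sigma$ and $\tau$. Its worst-case regret is
\begin{equation}
\Delta(\X,\lh)=\sup\Big\{\E L_n(\lh)-\inf_\lambda R_n(\lambda)\Big\},
\label{eq:regret}
\end{equation}
the supremum being over $\theta\in\R^p$ and all error laws that satisfy Assumption A. The criterion in \citep{HM14} evaluates the function $R_n$ at $\lh$ instead. We write $\Delta'$ for \eqref{eq:regret} with $\E R_n(\lh)$ in place of $\E L_n(\lh)$.

For a partition of the rows into folds $F_1,\dots,F_K$, let $D_j$ be the coordinate projection onto $F_j$. Define the \emph{fold leverage}
\[
\eta=\max_j\norm{HD_jH}_{\mathrm{op}} .
\]
Let $\widehat\theta^{(j)}(\lambda)$ solve \eqref{eq:lasso} with the rows in $F_j$ deleted and the factor $1/(2n)$ unchanged. Put $f^j_\lambda=\X\widehat\theta^{(j)}(\lambda)$, which is unique if $\eta<1$. Cross-validation selects a minimizer over $[0,\infty]$ of
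\[
\CV(\lambda)=\big\|Y-\widetilde f_\lambda\big\|^2,\qquad \widetilde f_\lambda=\sum_{j=1}^K D_jf^j_\lambda .
\]
Leave-one-out cross-validation, denoted by $\lh_{\mathrm{loo}}$, uses $n$ folds of size one. The letters $c$ and $C$ stand for positive absolute constants that may change between occurrences.

\begin{theorem}[Main Theorem]
\label{thm:main}
There is an absolute constant $n_0$ such that, if $\tau\ge6$, $n\ge n_0$ and $n^{-1/3}\le h\le1/8$, then
\[
c\,\sigma^2h^{3/2}\ \le\ \sup_{\X\in\mathcal X_n(h)}\ \inf_{\lh}\ \Delta(\X,\lh)\ \le\ C\tau^2\sigma^2h^{3/2}.
\]
Every $\X\in\mathcal X_n(h)$ has a partition into $K=\lceil1/h\rceil$ folds with $\eta\le4h$, and cross-validation with any such partition attains the upper bound. The lower bound holds for a design with $p\le n$, and it also holds for $\Delta'$.
\end{theorem}

The design behind this lower bound is highly collinear. The next result shows that the obstruction is present without any collinearity.

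\begin{theorem}
\label{thm:orth}
There is an absolute constant $k_0$ with the following property. Let $\tau\ge6$, $k\ge k_0$, $p\ge k_0k^2$ and $n=pk$. Let $\X=\sqrt p\,(I_p\otimes\mathbf 1_k)$ be the one-way layout with $k$ replicates, so that $\X^\top\X=nI_p$. Then every tuning rule satisfies
\[
\min\{\Delta(\X,\lh),\,\Delta'(\X,\lh)\}\ \ge\ c\,\sigma^2(p/n)^2 .
\]
\end{theorem}

Holding $k$ fixed and letting $p\to\infty$ shows that risk consistency, uniformly over $\theta$ and the error laws, is impossible with $p$ proportional to $n$. Our last theorem concerns the method studied in \citep{HM14}.

\begin{theorem}
\label{thm:loo}
Let $\tau\ge1$ and $0<h\le1/2$. For all $n$ larger than a number depending on $h$,
\[
10^{-3}\sigma^2h\ \le\ \sup_{\X\in\mathcal X_n(h)}\Delta(\X,\lh_{\mathrm{loo}})\ \le\ 14\,\sigma^2h .
\]
The lower bound uses $\theta=0$, Rademacher errors, and a design with exponentially many columns.
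\end{theorem}

From now on we take $\sigma=1$ and write $\mu=\X\theta$ and $L=nL_n$. We also multiply $\lambda$ by a positive constant whenever this is convenient. The upper bound in Theorem~\ref{thm:main} starts from
\begin{equation}
\CV(\lambda)=\underbrace{\big\|\widetilde f_\lambda-\mu\big\|^2}_{(a)}
-2\underbrace{\sum_{j=1}^K\ip{D_jW}{f^j_\lambda-f^j_0}}_{(b)}+\text{terms free of }\lambda .
\label{eq:decomp}
\end{equation}
At the relevant values of $\lambda$, part $(a)$ is within about $r\sqrt\eta$ of the loss. Part $(b)$ is small as long as there are not too many folds. Theorem~\ref{thm:loo} exhibits a case in which $(b)$ is large.

The lower bounds show that an error of the size of that in $(a)$ cannot be avoided. An error law may have mean zero and variance one while living on a shifted lattice, and a single observation does not reveal the lattice. For a group of $k$ replicates, we use this freedom to build two priors that give the data exactly the same law. Their posterior means for the group differ by an oscillation whose frequency is of order $\sqrt k$ in units of the standard error. A lasso can follow this oscillation with amplitude of order $k^{-1/2}$, and following it helps under one prior and hurts under the other. With about $n/k$ groups and $k\approx1/h$, the regret is of order $h^{3/2}$.

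\section{Preliminary material}
\label{sec:prelim}

We first record two facts about the lasso path. We then study error laws on lattices, and use them to construct the two priors.

\subsection{Regularity of the lasso path}

On $V$ define the norm $\N(b)=\min\{\norm{\vartheta}_1:\X\vartheta=b\}$. The lasso fit minimizes $\frac12\norm{HY-b}^2+\lambda\N(b)$ over $b\in V$. Being a proximal map, it is $1$-Lipschitz in $HY$. It is continuous in $\lambda$ and vanishes for large $\lambda$. The following standard inequality takes the place of a Lipschitz bound in $\lambda$, and it involves no eigenvalues.

\begin{lemma}
\label{lem:path}
In a Euclidean space with a further norm $\N$, let $b_\lambda$ minimize $\frac12\norm{y-b}^2+\lambda\N(b)$, and put $t(\lambda)=\norm{y-b_\lambda}^2$. Then $\norm{b_\lambda-b_{\lambda'}}^2\le t(\lambda')-t(\lambda)$ for $\lambda\le\lambda'$.
\end{lemma}

\begin{proof}
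It suffices to treat $0<\lambda<\lambda'<\infty$. Put $e=y-b_\lambda$ and $e'=y-b_{\lambda'}$. Then $e/\lambda\in\partial\N(b_\lambda)$ and $e'/\lambda'\in\partial\N(b_{\lambda'})$. Monotonicity of the subdifferential gives $\ip{e/\lambda-e'/\lambda'}{e'-e}\ge0$, that is,
\[
(1/\lambda-1/\lambda')\ip{e}{e'-e}\ge\norm{e'-e}^2/\lambda'\ge0 .
\]
Hence $\norm{e'}^2-\norm e^2=\norm{e'-e}^2+2\ip e{e'-e}\ge\norm{e'-e}^2$.
\end{proof}

Curves with this property can be chained in the same way as ordered linear smoothers \citep{Kne94,BY20}.

\begin{lemma}
\label{lem:max}
Let $W$ satisfy Assumption A. Let $v(\lambda)\in\R^n$ and $t(\lambda)\ge0$ be deterministic and continuous, with $v(0)=0$, $t(0)=0$ and $\norm{v(\lambda)-v(\lambda')}^2\le s^2|t(\lambda)-t(\lambda')|$ for some $s>0$. Then, for every $\beta>0$,
\[
\E\sup_\lambda\{\ip W{v(\lambda)}-\beta t(\lambda)\}\le C\tau^2s^2/\beta .
\]
\end{lemma}

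\begin{proof}
The set $\{v(\lambda):t(\lambda)\le T\}$ has diameter at most $s\sqrt T$ and is covered by $1+s^2T/\varepsilon^2$ balls of radius $\varepsilon$. By Theorem~\ref{thm:dudley}, $U_T=\sup_{t(\lambda)\le T}\ip W{v(\lambda)}$ satisfies $\E U_T^4\le C\tau^4s^4T^2$. Put $T_l=2^l\tau^2s^2/\beta^2$. The supremum in the lemma is at most
\[
U_{T_0}+\sum_{l\ge1}(U_{T_l}-\beta T_{l-1})_+\ \le\ U_{T_0}+\sum_{l\ge1}\frac{U_{T_l}^4}{(\beta T_{l-1})^3}.
\]
The term with index $l\ge0$ has expectation at most $C2^{-l}\tau^2s^2/\beta$.
\end{proof}

\subsection{Error laws on lattices}

Let $\rho$ be the density of the sum of twelve independent uniform variables on $[-\frac12,\frac12]$. It is even, is supported on $[-6,6]$, and has variance one. Its Fourier transform is
\[
\widehat\rho(s)=\int e^{\ii sy}\rho(y)\,dy=\left(\frac{\sin(s/2)}{s/2}\right)^{12}.
\]
The multiple zeros of $\widehat\rho$ make the low moments of $\rho$ independent of the residue modulo one. This device comes from the theory of dithered quantization \citep{WLVW00}.

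Let $\mathcal P_m$ be the set of laws on $[-6,6]$ with mean $m$ and variance one. For a complex measure $\Gamma$, write $|\Gamma|$ for its variation measure and $\norm\Gamma$ for its total variation.

\begin{lemma}
\label{lem:lattice}
Let $\zeta=m+\ii t$ with $m,t$ real and $|\zeta|\le1/6$, and let
\[
\kappa_\zeta(dy)=e^{2\pi\ii y}(1+\zeta y)\rho(y)\,dy .
\]
There is a complex measure $\Gamma_\zeta$ on $\mathcal P_m$ such that $\kappa_\zeta=\int P\,\Gamma_\zeta(dP)$ and $\norm{\Gamma_\zeta}\le1+C|\zeta|^2$.
\end{lemma}

\begin{proof}
Put $\psi(y)=(y-m,\,(y-m)^2-1)$. Call a measure $\kappa$ on $[-6,6]$ \emph{centered} if $\int\psi\,d\kappa=0$. A nonnegative centered measure is a multiple of a law in $\mathcal P_m$. If $\kappa=\int P\,\Gamma(dP)$ for a complex measure $\Gamma$ on $\mathcal P_m$, we say that $\kappa$ has a representation of weight $\norm\Gamma$.

\emph{Step 1.} Suppose that $\kappa\ge0$ and $\int\psi\,d\kappa=(x_1,x_2)$. Put $x=|x_1|+|x_2|$. Add mass $(x\mp x_1)/4$ at $m\pm2$ and mass $3x/2+x_2$ at $m$. The result is centered, and the added mass is nonnegative and at most $3x$.

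Now let $\kappa$ be real and centered. Its positive and negative parts have the same integral of $\psi$, so the same addition centers both. Treating real and imaginary parts separately, we find that every centered complex measure $\kappa$ has a representation of weight at most $C\norm\kappa$.

\emph{Step 2.} Put $b=2\pi+t$ and $d=2\pi/b$. For $u\in[0,d)$ define
\[
\kappa^u=\sum_{y\in u+d\Z}(1+my)\rho(y)\,\delta_y\ \ge0,
\qquad\text{so that}\quad\int_0^d\kappa^u\,du=(1+my)\rho(y)\,dy .
\]
For $0\le j\le3$ and $|s|\ge1$ we have $|\widehat\rho^{(j)}(s)|\le C|s|^{-12}\sin^2(s/2)$. Also $|\sin(lb/2)|\le|lt|/2$ for $l\in\Z$. Poisson summation therefore gives
\[
\Big|d\sum_{y\in u+d\Z}y^j\rho(y)-\int y^j\rho(y)\,dy\Big|\le\sum_{l\ne0}|\widehat\rho^{(j)}(lb)|\le Ct^2,\qquad 0\le j\le3 .
\]
Since $\int\psi(y)(1+my)\rho(y)\,dy=(0,-m^2)$, it follows that $\int\psi\,d\kappa^u=O(|\zeta|^2)$, uniformly in $u$. By Step 1 there are measures $\pi^u\ge0$ of mass $O(|\zeta|^2)$, measurable in $u$, such that $\kappa^u+\pi^u$ is centered. Thus
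\[
\kappa'=\int_0^de^{\ii bu}(\kappa^u+\pi^u)\,du
\]
is centered and has a representation of weight $1+O(|\zeta|^2)$.

\emph{Step 3.} On $u+d\Z$ we have $e^{\ii by}=e^{\ii bu}$. Hence $\kappa'$ is within $O(|\zeta|^2)$ of $e^{\ii by}(1+my)\rho(y)\,dy$ in total variation. As $e^{\ii ty}(1+my)=1+\zeta y+O(|\zeta|^2)$ on $[-6,6]$, we get $\norm{\kappa_\zeta-\kappa'}=O(|\zeta|^2)$. The measure $\kappa_\zeta$ is centered, because $\widehat\rho$ and its first three derivatives vanish at $2\pi$. Applying Step 1 to $\kappa_\zeta-\kappa'$ completes the proof.
\end{proof}

Two features of this lemma matter. The weight exceeds one only at second order, so it remains bounded for $k$-fold products when $|\zeta|=k^{-1/2}$. Moreover, $\kappa_\zeta$ is holomorphic in $\zeta$, whereas the mean $\re\zeta$ attached to it is not.

\subsection{Two priors that the data cannot distinguish}

A \emph{group} consists of $k$ observations with a common mean. Its \emph{state} is a pair $(\nu,Q)$, where $\nu\in\R$ and $Q=(Q_1,\dots,Q_k)$. Each $Q_i$ is a law with mean zero and variance one, supported on an interval of length $12$. By Hoeffding's lemma, such laws satisfy Assumption A with $\tau=6$. Given the state, we observe $Y_i=\nu/\sqrt k+W_i$ with independent $W_i\sim Q_i$. We put
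\[
Z=k^{-1/2}\sum_{i=1}^kY_i=\nu+\xi,\qquad\Omega=2\pi\sqrt k .
\]
Let $q$ be the density of $v+k^{-1/2}\sum_{i\le k}U_i$, where $v\sim N(1,\frac12)$ and the $U_i\sim\rho$ are independent.

That the law of the data need not determine the Bayes rule was observed by Robbins \citep{Rob56} for binomial mixtures. What we need is an ambiguity that remains large as $k$ grows.

\begin{lemma}
\label{lem:xi}
There is an absolute constant $a>0$ such that, for each $k\ge36$, there are a probability measure $\Pi$ and a complex measure $\Xi$ on states with the following properties. Under $\Pi$, the variable $\nu$ is standard normal and independent of $Q$. Furthermore $a|\Xi|\le\Pi$, and for all measurable $F$ of polynomial growth,
\begin{equation}
\int\E_{\nu,Q}F(Y_1,\dots,Y_k)\,d\Xi=0,
\qquad
\int\nu\,\E_{\nu,Q}F(Z)\,d\Xi=\frac12\int e^{\ii\Omega z}F(z)q(z)\,dz .
\label{eq:xi}
\end{equation}
\end{lemma}

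\begin{proof}
Let $\omega=e^{2\pi\ii/(k+3)}$ and $\zeta_j=\omega^j/\sqrt k$. On tuples $s=(m,P_1,\dots,P_k)$ with $P_i\in\mathcal P_m$, define
\[
\Gamma=\frac1{k+3}\sum_{j=1}^{k+3}\omega^j\,\delta_{\re\zeta_j}\otimes\Gamma_{\zeta_j}^{\otimes k}.
\]
By Lemma~\ref{lem:lattice}, $\norm\Gamma\le(1+C/k)^k\le e^C$. The measure $\kappa_\zeta^{\otimes k}$ is a polynomial in $\zeta$ of degree $k$, with constant term $\kappa_0^{\otimes k}$. For $0\le l\le k$,
\[
\frac1{k+3}\sum_j\omega^j\zeta_j^l=0,
\qquad
\frac1{k+3}\sum_j\omega^j(\re\zeta_j)\zeta_j^l=\frac{\mathbf 1\{l=0\}}{2\sqrt k}.
\]
Writing $P_s=P_1\otimes\dots\otimes P_k$, we conclude that
\begin{equation}
\int P_s\,\Gamma(ds)=0,
\qquad
\int\sqrt k\,m\,P_s\,\Gamma(ds)=\frac12\,e^{2\pi\ii\sum_iy_i}\prod_{i=1}^k\rho(y_i)\,dy .
\label{eq:gamma}
\end{equation}

Now add $v/\sqrt k$ to every observation. The pair $(s,v)$ then determines a state, in which $\nu=\sqrt k\,m+v$ and $Q_i$ is $P_i$ shifted to have mean zero. Let $\Xi$ be the image under this map of $e^{\ii\Omega v}\,\Gamma(ds)\,N(1,\frac12)(dv)$.

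The first identity in \eqref{eq:xi} follows from the first in \eqref{eq:gamma}. For the second, the summand $v$ in $\nu$ contributes zero for the same reason. The summand $\sqrt k\,m$ is handled by the second identity in \eqref{eq:gamma}, since
\[
e^{\ii\Omega v}\,e^{2\pi\ii\sum_i(Y_i-v/\sqrt k)}=e^{\ii\Omega Z}.
\]

Finally, let $\Pi$ give $Q$ its law under $|\Gamma|/\norm\Gamma$, and let $\nu$ be an independent standard normal. Since $|\sqrt k\,m|\le1$, the $N(1+\sqrt k\,m,\frac12)$ density is at most $\sqrt2e^4$ times the standard normal density. So $|\Xi|\le\sqrt2e^4\norm\Gamma\,\Pi$.
\end{proof}

Under $\Pi$, the variable $\xi$ is independent of $\nu$. It has mean zero, variance one and a bounded fourth moment, and it is asymptotically standard normal as $k\to\infty$.

Let $\varphi:\R\to[0,\infty)$ be even and convex, and let it vanish only at zero. Define
\begin{gather*}
S_\lambda(z)=\argmin_x\ \tfrac12(z-x)^2+\lambda\varphi(x),\\
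B(\lambda)=\E_\Pi(S_\lambda(Z)-\nu)^2,
\qquad
D(\lambda)=\int e^{\ii\Omega z}S_\lambda(z)q(z)\,dz .
\end{gather*}
For two values $\lambda_+$ and $\lambda_-$, put
\begin{equation}
G=\frac a2\,|D(\lambda_+)-D(\lambda_-)|-\Big\{\frac{B(\lambda_+)+B(\lambda_-)}2-\inf_\lambda B(\lambda)\Big\}.
\label{eq:G}
\end{equation}

\begin{lemma}
\label{lem:priors}
There are priors $\Pi_+$ and $\Pi_-$ on states that give $(Y_1,\dots,Y_k)$ the same law, and whose risks $B_\pm(\lambda)=\E_\pm(S_\lambda(Z)-\nu)^2$ satisfy
\begin{equation}
\inf_\lambda\frac{B_+(\lambda)+B_-(\lambda)}2-\frac{B_+(\lambda_+)+B_-(\lambda_-)}2=G .
\label{eq:gap}
\end{equation}
Moreover, for $N$ independent groups and $L^0(\lambda)=\sum_{j\le N}(S_\lambda(Z_j)-\nu_j)^2$,
\begin{equation}
\E_\pm\sup_\lambda|L^0(\lambda)-NB_\pm(\lambda)|\le C\sqrt N .
\label{eq:ulln}
\end{equation}
\end{lemma}

\begin{proof}
Choose a real $\alpha$ such that $e^{\ii\alpha}(D(\lambda_+)-D(\lambda_-))\ge0$, and let $\Pi_\pm=\Pi\pm a\re(e^{\ii\alpha}\Xi)$. By Lemma~\ref{lem:xi}, these are probability measures, they are bounded by $2\Pi$, and they give the observations the same law. Expanding the square and using \eqref{eq:xi},
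\[
B_\pm(\lambda)=B(\lambda)\pm a\re\Big\{e^{\ii\alpha}\Big(\int\nu^2\,d\Xi-D(\lambda)\Big)\Big\}.
\]
This gives \eqref{eq:gap}.

For \eqref{eq:ulln}, note that $S_\lambda(z)$ has the sign of $z$, and that $|S_\lambda(z)|\le|z|$ is continuous and nonincreasing in $\lambda$. Abbreviating $S_\lambda(Z)$ to $S_\lambda$,
\[
(S_\lambda-\nu)^2=\nu^2+S_\lambda^2+2(\nu\sgn Z)_-|S_\lambda|-2(\nu\sgn Z)_+|S_\lambda| .
\]
Each of the four terms is monotone in $\lambda$ and bounded by $\nu^2+Z^2$. This envelope has a bounded second moment, so Theorem~\ref{thm:vc} applies to each term.
\end{proof}

The last lemma turns such priors into a bound on the regret.

\begin{lemma}
\label{lem:reduce}
Fix $\X$. Suppose that two priors on $\theta$ and the error laws give $Y$ the same law. Suppose also that bounded continuous functions $g_\pm$ satisfy $\E_\pm\sup_\lambda\{g_\pm(\lambda)-L(\lambda)\}\le\varepsilon$. Then, for every rule $\lh$ and all $\lambda_\pm$, both $n\Delta(\X,\lh)$ and $n\Delta'(\X,\lh)$ are at least
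\[
\inf_\lambda\frac{g_+(\lambda)+g_-(\lambda)}2-\frac{\E_+L(\lambda_+)+\E_-L(\lambda_-)}2-\varepsilon .
\]
\end{lemma}

\begin{proof}
We have $\E_\pm L(\lh)\ge\E g_\pm(\lh)-\varepsilon$, where the law of $\lh$ does not depend on the sign. The prior mean of $n\inf_\lambda R_n(\lambda)$ is at most $\E_\pm L(\lambda_\pm)$. Averaging over the two signs gives the bound for $\Delta$. The function $nR_n$ is the conditional mean of $L$ given $\theta$ and the error laws. By Jensen's inequality the hypothesis also holds with $nR_n$ in place of $L$, which gives the bound for $\Delta'$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We bound the two parts of \eqref{eq:decomp} first. We then apply Lemma~\ref{lem:priors} to two penalties $\varphi$, and finish with leave-one-out cross-validation.

\subsection{The upper bound}

\begin{proposition}
\label{prop:upper}
Let Assumption A hold. For any design and any partition into $K$ folds with $\eta\le1/2$, cross-validation satisfies
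\[
n\Delta(\X,\lh)\le C\sqrt\eta\,(r+\tau^2K^2).
\]
\end{proposition}

\begin{proof}
We may assume $r\ge1$. Write $f_\lambda=\X\widehat\theta(\lambda)$, $\ell(\lambda)=\norm{f_\lambda-\mu}$ and $\widetilde\ell(\lambda)=\|\widetilde f_\lambda-\mu\|$. Put $A_j=\norm{HD_jW}$ and $A^2=\sum_jA_j^2$. Then $\E A^2=\E\ell(0)^2=r$. We will use that $\norm{HD_j}_{\mathrm{op}}\le\sqrt\eta$, and that $\norm{D_jv}\le\sqrt\eta\norm v$ for $v\in V$.

\emph{Part $(a)$.} The vector $f^j_\lambda$ is the full-sample lasso fit to the response $Y-D_j(Y-f^j_\lambda)$. Since the fit is $1$-Lipschitz in the projected response,
\begin{equation}
\|f_\lambda-f^j_\lambda\|\le\|HD_j(Y-f^j_\lambda)\|\le A_j+\sqrt\eta\,\|D_j(f^j_\lambda-\mu)\| .
\label{eq:stab}
\end{equation}
Multiplying by $\sqrt\eta$ bounds $\|D_j(f_\lambda-f_\lambda^j)\|$. Summing the squares over $j$ gives $\|f_\lambda-\widetilde f_\lambda\|\le\sqrt\eta A+\eta\widetilde\ell(\lambda)$. Consequently, for all $\lambda$,
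\begin{equation}
\ell^2\le(1+C\sqrt\eta)\widetilde\ell^{\,2}+C\sqrt\eta A^2,
\qquad
\widetilde\ell^{\,2}\le(1+C\sqrt\eta)\ell^2+C\sqrt\eta A^2 .
\label{eq:compare}
\end{equation}
The last term in \eqref{eq:stab} is at most $\frac12\|f^j_\lambda-\mu\|$, so we also have
\begin{equation}
\|f^j_\lambda-\mu\|\le2(\ell(\lambda)+A_j).
\label{eq:train}
\end{equation}

\emph{Part $(b)$.} Put $M_j(\lambda)=\ip{D_jW}{f^j_\lambda-f^j_0}$ and $t_j(\lambda)=\|(I-D_j)(f^j_\lambda-f^j_0)\|^2$. Apply Lemma~\ref{lem:path} to $V$ with the inner product $\ip{v}{(I-D_j)v'}$, taking $y=f^j_0$. Since $\norm{D_jv}^2\le2\eta\norm{(I-D_j)v}^2$ on $V$, we obtain
\[
\|D_j(f^j_\lambda-f^j_{\lambda'})\|^2\le2\eta\,|t_j(\lambda)-t_j(\lambda')| .
\]
The path $f^j_\lambda$ is independent of $D_jW$. Hence $\E M_j(\lambda)=0$ for fixed $\lambda$. Conditionally on the path, Lemma~\ref{lem:max} applies and gives
\[
\E M_j(\lh)\le\beta\,\E t_j(\lh)+C\tau^2\eta/\beta .
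\]
By \eqref{eq:train}, $t_j(\lambda)\le C(\ell(\lambda)^2+\ell(0)^2+A_j^2)$. Write $x=\E\ell(\lh)^2$, which is finite because $\norm{f_\lambda}\le\norm Y$. Taking $\beta=\epsilon\sqrt\eta/K$ with $0<\epsilon\le1$,
\begin{equation}
\sum_j\E M_j(\lh)\le C\epsilon\sqrt\eta\,(x+r)+C\epsilon^{-1}\sqrt\eta\,\tau^2K^2 .
\label{eq:cross}
\end{equation}

\emph{Conclusion.} Let $\lambda^\circ$ minimize $R_n$, and put $x^\circ=nR_n(\lambda^\circ)$. Then $x^\circ\le nR_n(0)=r$. From $\CV(\lh)\le\CV(\lambda^\circ)$ and \eqref{eq:decomp},
\[
\E\widetilde\ell(\lh)^2\le\E\widetilde\ell(\lambda^\circ)^2+2\sum_j\E M_j(\lh).
\]
Together with \eqref{eq:compare} and \eqref{eq:cross}, this yields
\[
x-x^\circ\le C\epsilon\sqrt\eta\,x+C\epsilon^{-1}\sqrt\eta\,(r+\tau^2K^2).
\]
Choose an absolute $\epsilon$ with $C\epsilon\le1/2$. Substituting $x\le(x-x^\circ)+r$ on the right and rearranging proves the proposition.
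\end{proof}

Write $H=UU^\top$, where $U$ has orthonormal columns, and apply Theorem~\ref{thm:mss} to the rows of $U$ with $K=\lceil1/h\rceil$. This gives a partition with $\eta\le(K^{-1/2}+\sqrt h)^2\le4h\le1/2$. We have $r\le nh$. Since $nh^3\ge1$, we also have $K^2\le4h^{-2}\le4nh$. The upper bound in Theorem~\ref{thm:main} follows.

\subsection{The lower bound for an orthogonal design}

\begin{proposition}
\label{prop:soft}
Let $\varphi(x)=|x|$. For all large $k$ there are $\lambda_\pm$ such that $G\ge c/k$.
\end{proposition}

\begin{proof}
Here $S_\lambda$ is soft thresholding. Let $B_\infty$ be the function $B$ computed with a standard normal $\xi$. The law of $\xi$ converges to the normal law in quadratic Wasserstein distance, and $S_\lambda$ is $1$-Lipschitz. So $B\to B_\infty$ uniformly on $[0,\infty]$. The limit is continuous, equals one at both endpoints, and has derivative $-2\E[\xi\sgn(\nu+\xi)]<0$ at zero. For large $k$, a minimizer $\lambda_-$ of $B$ therefore lies in a fixed compact interval $I\subset(0,\infty)$.

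With $\phi$ the standard normal density, differentiation gives
\[
B''(\lambda)=2\Pr(|Z|>\lambda)-2\E[(\lambda-\xi)\phi(\lambda-\xi)]-2\E[(\lambda+\xi)\phi(\lambda+\xi)]\le3 .
\]
Hence $B(\lambda_-+s)\le B(\lambda_-)+3s^2/2$ for $s>0$. Next,
\[
D'(\lambda)=-\int_\lambda^\infty e^{\ii\Omega z}q(z)\,dz+\int_{-\infty}^{-\lambda}e^{\ii\Omega z}q(z)\,dz,
\]
and $|D''|\le2\sup q\le2$. As $q$ is a convolution with a fixed normal density, $\sup|q'|$ and $\int|q''|$ are bounded. Two integrations by parts give
\[
D'(\lambda)=\frac{e^{\ii\Omega\lambda}q(\lambda)+e^{-\ii\Omega\lambda}q(-\lambda)}{\ii\Omega}+O(\Omega^{-2}).
\]
The density $q$ converges uniformly to that of $N(1,\frac32)$. Thus, for large $k$, we have $q(\lambda)-q(-\lambda)\ge c$ on $I$, and so $|D'(\lambda_-)|\ge c/\Omega$. With $\lambda_+=\lambda_-+s$,
\[
G\ge\frac a2\Big(\frac{cs}\Omega-s^2\Big)-\frac34s^2 .
\]
Taking $s$ to be a small constant multiple of $1/\Omega$ gives $G\ge c/k$.
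\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
The layout consists of $N=p$ groups, with $\nu_j=\sqrt n\,\theta_j$. After rescaling $\lambda$, the loss is $L=L^0$ with $\varphi(x)=|x|$. Draw the states independently from $\Pi_+$, or independently from $\Pi_-$. By Lemma~\ref{lem:priors}, we may apply Lemma~\ref{lem:reduce} with $g_\pm=pB_\pm$. Both regrets are at least $(cp/k-C\sqrt p)/n$. For $p\ge k_0k^2$ with $k_0$ large, this is at least $c/k^2$.
\end{proof}

\subsection{The sharp lower bound}

Soft thresholding has only two kinks. To follow the oscillation everywhere, we use a penalty with regularly spaced kinks. Put $\delta=1/(2\sqrt k)$ and
\begin{equation}
\varphi(x)=\max_{0\le l<k}\{\beta_l|x|-\gamma_l\},
\qquad\beta_l=(l+\tfrac12)\delta,\quad\gamma_l=\tfrac12l(l+1)\delta^2 .
\label{eq:stair}
\end{equation}
On $[-\sqrt k/2,\sqrt k/2]$ this agrees with $\varphi_\infty$, the piecewise linear interpolant of $x^2/2$ on $\delta\Z$.

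\begin{proposition}
\label{prop:stair}
For the penalty \eqref{eq:stair}, with $\lambda_+=1$ and $\lambda_-=1+k^{-1/3}$, we have $G\ge c/\sqrt k$ for all large $k$.
\end{proposition}

\begin{proof}
Replacing $\varphi$ by $\varphi_\infty$ leaves $S_\lambda(z)$ unchanged for $|z|\le\sqrt k/2$, and $|S_\lambda(z)|\le|z|$ in both cases. Fourth moments are bounded, so the replacement changes $B$ and $D$ by $O(1/k)$, uniformly in $\lambda$. We may therefore work with $\varphi_\infty$.

Since $\partial\varphi_\infty(x+\delta)=\partial\varphi_\infty(x)+\delta$, we have $S_\lambda(z+(1+\lambda)\delta)=S_\lambda(z)+\delta$. Thus, for finite $\lambda$,
\begin{equation}
S_\lambda(z)=\frac z{1+\lambda}+\delta\,w_\lambda\Big(\frac z{(1+\lambda)\delta}\Big),
\label{eq:wave}
\end{equation}
where $w_\lambda$ is odd, has period one, and is bounded by one. It follows that
\[
B(\lambda)=\frac12+\frac{(\lambda-1)^2}{2(\lambda+1)^2}
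+2\delta\,\E\Big[w_\lambda\Big(\frac{\nu+\xi}{(1+\lambda)\delta}\Big)\frac{\xi-\lambda\nu}{1+\lambda}\Big]+O(\delta^2).
\]
The expectation is $O(1)$ for all $\lambda$, so $B(\lambda)>1/2$ for $\lambda>3$ when $k$ is large. For $\lambda\le3$, the function $z\mapsto w_\lambda(z/((1+\lambda)\delta))$ has an antiderivative bounded by $4\delta$. Conditioning on $\xi$ and integrating by parts in the normal variable $\nu$ shows that the expectation is $O(\delta)$. Hence
\begin{equation}
\inf_\lambda B(\lambda)\ge\tfrac12-C/k,\qquad B(\lambda_\pm)\le\tfrac12+Ck^{-2/3}.
\label{eq:Bstair}
\end{equation}

We turn to $D$. The linear term in \eqref{eq:wave} contributes $O(1/k)$, by two integrations by parts. Let $\widehat w_\lambda(l)$ be the Fourier coefficients of $w_\lambda$. Since $2\pi/((1+\lambda)\delta)=2\Omega/(1+\lambda)$,
\[
D(\lambda)=\delta\sum_{l\ne0}\widehat w_\lambda(l)\,\widehat q\Big(\Omega+\frac{2l\Omega}{1+\lambda}\Big)+O(1/k).
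\]
Here $|\widehat w_\lambda(l)|\le1$, $\widehat q(0)=1$ and $|\widehat q(s)|\le e^{-s^2/4}$.

At $\lambda_-$, every argument of $\widehat q$ has modulus at least $c|l|k^{1/6}$, so $D(\lambda_-)=O(1/k)$. At $\lambda_+=1$, the argument vanishes for $l=-1$, and the other terms sum to $O(1/k)$. The function $w_1$ is the triangle wave equal to $-u$ on $[-\frac14,\frac14]$ and to $u-\frac12$ on $[\frac14,\frac34]$, for which $|\widehat w_1(-1)|=\pi^{-2}$. Combining this with \eqref{eq:G} and \eqref{eq:Bstair} gives
\[
G\ge\frac{a\delta}{2\pi^2}-Ck^{-2/3}.\qedhere
\]
\end{proof}

The function \eqref{eq:stair} is not a norm. We realize it with a lasso by pairing each group with a second group that has a very large mean.

\begin{proposition}
\label{prop:embed}
Let $k\ge36$, $N\ge1$ and $n\ge2kN$, and let $G$ be as in Proposition~\ref{prop:stair}. There is a design in $\mathcal X_n(1/k)$ with at most $2kN$ columns on which, for $\tau\ge6$, every rule satisfies
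\[
n\min\{\Delta,\Delta'\}\ge NG-C\sqrt N .
\]
\end{proposition}

\begin{proof}
For $T$ so large that $\sqrt T>\gamma_{k-1}$, define a norm on $\R^2$ by
\[
\N_T(x,x')=\max_{0\le l<k}\big\{\beta_l|x|+(\sqrt T-\gamma_l)|x'|/T\big\}.
\]
If $t=x'/T>0$, then $\N_T(x,x')=t\varphi(x/t)+t\sqrt T$. The unit ball is a polygon with at most $2k$ pairs of opposite vertices.

Form $N$ pairs of groups of $k$ rows, and set the remaining rows of $\X$ to zero. For each pair of groups and each pair of vertices $\pm(v,v')$, include a column that equals $v/\sqrt k$ on the first group, $v'/\sqrt k$ on the second, and zero elsewhere. The space $V$ consists of the vectors that are constant on groups and zero elsewhere, so the leverage is $1/k$.

Draw the states $(\nu_j,Q_j)$ of the first groups independently from $\Pi_+$, or independently from $\Pi_-$. Give each second group the mean $T/\sqrt k$, and give all rows outside the first groups Rademacher errors. The law of $Y$ is the same under both priors. The normalized sum of the $j$th second group is $Z_j'=T+\xi_j'$, where the $\xi'_j$ are independent with mean zero and variance one.

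Let $x_j$ and $x_j'$ be $\sqrt k$ times the fitted values on the $j$th pair of groups. They minimize
\[
\tfrac12(Z_j-x)^2+\tfrac12(Z_j'-x')^2+\lambda\N_T(x,x'),
\]
and the loss is $L_T(\lambda)=\sum_j(x_j-\nu_j)^2+\sum_j(x_j'-T)^2$.

Fix $\nu_j$, $Z_j$ and $\xi_j'$. Let $T\to\infty$, with $\lambda=\lambda_T$ varying in any way such that $L_T(\lambda)$ stays bounded. Then $t_j=x_j'/T\to1$. Optimality in $x$ gives $x_j=t_jS_{\lambda/t_j}(Z_j/t_j)$. The map $(\lambda,z)\mapsto S_\lambda(z)$ is continuous on $[0,\infty]\times\R$, so $x_j-S_\lambda(Z_j)\to0$.

Optimality in $x'$ shows that $Z_j'-x_j'$ lies between $\lambda(\sqrt T-\gamma_{k-1})/T$ and $\lambda/\sqrt T$. This difference is bounded, so $\lambda/\sqrt T$ is bounded and $Z'_j-x'_j=\lambda/\sqrt T+o(1)$. Therefore
\begin{equation}
L_T(\lambda)=L^0(\lambda)+\sum_j\big(\xi_j'-\lambda/\sqrt T\big)^2+o(1).
\label{eq:limit}
\end{equation}

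Let $J=\min_{u\in\R}\sum_j(\xi_j'-u)^2$, so that $\E J=N-1$, and let
\[
e_T=\sup_\lambda\big(L^0(\lambda)+J-L_T(\lambda)\big)_+ .
\]
Wherever the expression in parentheses is positive, $L_T(\lambda)\le\sup L^0+J$. So \eqref{eq:limit} implies $e_T\to0$. As $e_T\le\sup L^0+J$, which is integrable, $\E_\pm e_T\to0$. By \eqref{eq:ulln}, the hypothesis of Lemma~\ref{lem:reduce} holds for large $T$ with
\[
g_\pm=NB_\pm+N-1,\qquad\varepsilon=C\sqrt N+1 .
\]

For fixed finite $\lambda$, the optimality conditions give $|Z_j-x_j|\le\lambda\beta_{k-1}$ and $|Z_j'-x_j'|\le\lambda/\sqrt T$. Hence \eqref{eq:limit} applies, and dominated convergence gives $\E_\pm L_T(\lambda_\pm)\to NB_\pm(\lambda_\pm)+N$. The proposition now follows from Lemma~\ref{lem:reduce} and \eqref{eq:gap}, on taking $T$ large.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, take $k=\max\{\lceil1/h\rceil,k_1\}$, where $k_1$ is a large absolute constant, and $N=\lfloor n/(2k)\rfloor$. Since $n\ge\max\{h^{-3},n_0\}$, we can make $N/k$ exceed any given absolute constant by choosing first $k_1$ and then $n_0$. Propositions~\ref{prop:stair} and~\ref{prop:embed} then bound both regrets below by
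\[
\frac{cN/\sqrt k-C\sqrt N}n\ge ck^{-3/2}\ge ch^{3/2}.
\]

\subsection{Leave-one-out cross-validation}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
Adding a term to an objective cannot increase the value of that term at the minimizer. So each full-sample residual is at most the corresponding leave-one-out residual in modulus, and
\begin{equation}
\norm{Y-f_{\lh}}^2\le\CV(\lh)\le\CV(\lambda)\qquad\text{for every }\lambda .
\label{eq:rss}
\end{equation}

\emph{Upper bound.} The leave-one-out formula for least squares gives $\CV(0)\le(1-h)^{-2}\norm{Y-HY}^2$, and $(1-h)^{-2}\le1+6h$. By \eqref{eq:rss} and Pythagoras' theorem, $\norm{f_{\lh}-HY}^2\le6h\norm{Y-HY}^2$. Hence $\E L(\lh)\le12hn+2r\le14hn$.

\emph{Lower bound.} We build the classical parity example for leave-one-out estimates (see \citep{KR99}) into the lasso. Let $k\le2/h$ be the smallest even integer that is at least $1/h$. Form $N=\lfloor n/k\rfloor$ groups of $k$ rows, and set the remaining rows of $\X$ to zero. Limits are taken as $n\to\infty$ with $k$ fixed. Let $\theta=0$, so that the oracle risk is zero, and let the errors be Rademacher.

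Let $\mathcal S$ be the set of $s\in(2\Z)^N$ with $\norm s_\infty\le k$ such that
\[
\sum_js_j\in4\Z,\qquad\big|\norm s-\sqrt{Nk}\big|\le N^{1/4},\qquad\#\{j:|s_j|=2\}\ge\sqrt N .
\]
The vector of group sums of $W$ satisfies the first condition with probability $1/2$, and the other two with probability tending to one.

We claim that, for large $N$ and $s,s'\in\mathcal S$ with $s'\ne\pm s$,
\begin{equation}
\operatorname{dist}(s',\R s)\ge2.7 .
\label{eq:sep}
\end{equation}
Suppose instead that $\norm{s'-(1+t)s}<2.7$. Changing the sign of $s'$ if necessary, we may take $1+t\ge0$, and then the norm condition forces $|t|\le1/2$. The vector $s'-s$ has even entries whose sum is a multiple of four. So it has either two nonzero entries or an entry of modulus at least four. If $|t|k\le0.05$, this gives $\norm{s'-s-ts}\ge1.95\sqrt2>2.7$. If $|t|k>0.05$, each $j$ with $|s_j|=2$ contributes an entry of modulus at least $2|t|>0.1/k$, so $\norm{s'-s-ts}\ge0.1N^{1/4}/k$. For large $N$ both cases are contradictory, which proves \eqref{eq:sep}.

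For each pair $\pm s$ in $\mathcal S$, include a column equal to $s_j/\norm s$ on group $j$. All columns are constant on groups, so the leverage is at most $1/k\le h$. Take the objective $\frac12\norm{Y-\X\vartheta}^2+\lambda\norm\vartheta_1$ with $\lambda=0.9\sqrt{Nk}$.

Suppose that the vector $s$ of group sums lies in $\mathcal S$, and put $u=s/\norm s$. Leave out row $i$ of group $j$. We show that the resulting fit uses only the column of $s$, and equals $b_iu_l$ on group $l$, where
\[
b_i=\frac{\norm s-\lambda-W_iu_j}{k-u_j^2}=(0.1+o(1))\frac{\norm s}k>0 .
\]
The prediction for row $i$ is then $m_i=b_iu_j=(0.1+o(1))s_j/k$, uniformly in $i$ and $s$. In particular, $|m_i|\le0.11$.

For this candidate fit, with $e_j$ the $j$th coordinate vector, the group sums of the training residuals form the vector
\[
g=(\norm s-kb_i)u-(W_i-m_i)e_j=\lambda u-(W_i-m_i)(e_j-u_ju).
\]
Thus $\ip ug=\lambda$. Consider any other column, with direction $u'=s'/\norm{s'}$, and let $\alpha\in(0,\pi/2]$ be the angle between the lines $\R u$ and $\R u'$. By \eqref{eq:sep}, $\lambda\sin\alpha\ge2.43-o(1)\ge2.22$. Hence
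\[
|\ip{u'}g|\le\lambda\cos\alpha+1.11\sin\alpha\le\lambda\big(\cos\alpha+\tfrac12\sin^2\alpha\big)\le\lambda .
\]
These are the optimality conditions for the lasso, so the candidate is the leave-one-out fit.

It follows that
\[
\CV(\lambda)-\norm W^2=\sum_i(m_i^2-2W_im_i)=(0.01-0.2)\frac{\norm s^2}k+o(N)\le-0.18N .
\]
By \eqref{eq:rss}, $2\ip W{f_{\lh}}\ge0.18N$. As $f_{\lh}$ is constant on groups,
\[
\ip W{f_{\lh}}\le\norm s\norm{f_{\lh}}/\sqrt k=(1+o(1))\sqrt N\norm{f_{\lh}} .
\]
So $L(\lh)\ge0.0064N$ on an event whose probability tends to $1/2$. Since $N/n\to1/k\ge h/2$, the regret is at least $(0.0016-o(1))h$.
\end{proof}

\section{Discussion and future work}
\label{sec:discussion}

With a fixed design and errors as general as those of \citep{HM14}, the cost of using the data twice is governed by leverage. It vanishes uniformly over $\mathcal X_n(h)$ if $h\to0$, and for no rule if $h$ stays fixed. In the range covered by Theorem~\ref{thm:main}, its order is $\sigma^2h^{3/2}$. The number of folds matters. Using about $1/h$ balanced folds is enough to reach this order, while leaving out one observation at a time can lose a factor of $h^{-1/2}$.

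The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:orth} depend on heterogeneity: observations with the same covariates receive different, discrete error laws. They say nothing about identically distributed errors. For Gaussian errors the obstruction is absent, because the risk has an unbiased estimate. It would be useful to know how much smoothness of the error laws is needed to remove it.

A second question concerns the design. The one in Proposition~\ref{prop:embed} is rank deficient and carries a very large signal. For designs of full column rank, our results leave the exponent of $h$ between $3/2$ and $2$. Likewise, Theorem~\ref{thm:loo} does not rule out that leave-one-out cross-validation is rate optimal when $p$ is polynomial in $n$. We have not determined the minimax regret for $h<n^{-1/3}$, and our upper bounds concern $\Delta$ only.

Finally, the balanced folds come from an existence theorem. Proposition~\ref{prop:upper} applies to any partition with $\eta\le1/2$, however, and $\eta$ can be computed from $\X$ before the responses are seen. When the design consists of $K$ copies of a smaller one, using the copies as folds gives $\eta=1/K$.

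\appendix

\section{Supplementary results}

\begin{theorem}[Corollary 1.5 in \citep{MSS15}]
\label{thm:mss}
Let $u_1,\dots,u_n\in\R^r$ satisfy $\sum_iu_iu_i^\top=I$ and $\norm{u_i}^2\le h$. For every positive integer $K$ there is a partition $F_1,\dots,F_K$ of $\{1,\dots,n\}$ such that $\|\sum_{i\in F_j}u_iu_i^\top\|_{\mathrm{op}}\le(K^{-1/2}+\sqrt h)^2$ for all $j$.
\end{theorem}

\begin{theorem}[Dudley's inequality; Theorem 8.1.6 in \citep{Ver18}]
\label{thm:dudley}
Let $W$ satisfy Assumption A. Let $\mathcal V\subset\R^n$ be a bounded set that contains zero, with Euclidean covering numbers $N(\varepsilon)$. For every $u>0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in\mathcal V}|\ip Wv|\le C\tau\Big(\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon+u\operatorname{diam}\mathcal V\Big).
\]
\end{theorem}

The last result is the maximal inequality for VC-subgraph classes, specialized to a class whose subgraphs are nested.

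\begin{theorem}[Theorems 2.6.7 and 2.14.1 in \citep{VW96}]
\label{thm:vc}
Let $U_1,\dots,U_N$ be independent and identically distributed. Let the measurable functions $F_\lambda$ be continuous and nonincreasing in $\lambda\in[0,\infty]$, with $|F_\lambda|\le F$. Then
\[
\E\sup_\lambda\Big|\sum_{j=1}^N\big(F_\lambda(U_j)-\E F_\lambda(U_j)\big)\Big|\le C\sqrt{N\,\E F(U_1)^2}.
\]
\end{theorem}

\end{document}
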